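\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\Hm}{\mathcal{H}^{m-1}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\title{\bf Certified bounds for coercive vectorial variational problems of linear growth: oscillations, concentrations and jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Homogenization turns a variational problem with unbounded gradient into a linear program on compactly supported measures. With several independent variables and several unknowns, this program can have a relaxation gap. We consider Dirichlet problems of linear growth on a cube, with the state constrained to a box, whose homogenized Lagrangian is a strictly positive polynomial. No convexity is assumed, so minimizing sequences may oscillate, concentrate, and form jumps carrying their own microstructure. We prove that, for rational data, the infimum and the relaxed bulk and jump energy densities can be computed to any prescribed accuracy. Consequently, a computable sequence of linear cuts, independent of the Lagrangian, removes the relaxation gap of the moment-SOS hierarchy. The main step is a finite test for the minimality of planar interfaces. The algorithm is not meant to be efficient.
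\end{abstract}

\section{Introduction}

The moment-sums-of-squares (moment-SOS) hierarchy bounds the value of a non-convex variational problem from below by semidefinite programs. When the control is unbounded, its range must first be compactified. For one independent variable this was done with DiPerna-Majda measures in \cite{CHK,HKW}, and with partial homogenization by Sehnalov\'a, Henrion, Korda and Kru\v z\'ik \cite{SHKK}, who name partial differential equations as a next target. Both examples solved in \cite{SHKK} grow linearly in the control. In this regime, mass at infinity can move the state and produce a jump.

With several independent variables, the occupation measure relaxation is exact, under suitable hypotheses, for scalar unknowns \cite{KR}, for convex problems \cite{HKKR}, and for energies convex in the Cauchy-Green tensor \cite{HKKS}. In general it has a gap \cite{KR,FT}. Semidefinite programming also gives the polyconvex envelope \cite{FHKMW}, which is again only a lower bound. Discretization schemes \cite{FF,GKMV} converge for superlinear growth, but their convergence proofs do not tell how far a computed value is from the infimum.

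For linear growth, the relaxed problem is known abstractly \cite{ADM,FM,BFM}. It involves two densities, each defined by an infinite-dimensional cell problem. The bulk density is a quasiconvex envelope. The jump density is the least cost of a transition between two states across a plane. When the Lagrangian depends on a vector state, one cannot restrict this transition to one-dimensional profiles. A competitor can wrinkle and split into several interfaces, each of which can do the same at a finer scale, and nothing bounds the number of scales. The same difficulty underlies the notion of BV-ellipticity \cite{AB}. Competitors give upper bounds. We are not aware of any earlier method giving convergent lower bounds for these densities, or for the infimum, in this generality.

\subsection*{Contribution}

For problem \eqref{eq:problem} below, with a strictly positive homogenized Lagrangian and without convexity, we prove that:
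\begin{itemize}
\item the infimum and both relaxed densities are computable from rational polynomial data (Theorem \ref{thm:main});
\item computable linear cuts remove the relaxation gap of the homogenized hierarchy (Theorem \ref{thm:sos});
\item a gradient bound sufficient for a given accuracy can be computed in advance, uniformly over Lagrangians with given coercivity and Lipschitz constants (Theorem \ref{thm:uniform}).
\end{itemize}

The idea is to certify an upper approximation $f$ of a relaxed density by testing it on competitors of bounded complexity. If $f$ were too large, we would go to a point where its ratio to the true density is maximal, and follow an almost optimal microstructure only until it first becomes visible. The resulting map has many scales, but it can be cut into pieces of bounded complexity, and the tests give a contradiction.

We rely on the convexity theorem of Kirchheim and Kristensen \cite{KK}. We also borrow several ideas: rigidity of gradients of constant direction \cite{Rin}, stopping times and Lipschitz graphs \cite{DS}, separation of small and large variations by truncation \cite{AF,FMP,GM}, random dyadic grids \cite{NTV}, and smoothing of subsolutions by averaging \cite{Kry}.

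\subsection*{Outline}

Section \ref{sec:statement} states the problem and the main result. Section \ref{sec:densities} introduces the two densities, and Section \ref{sec:simplify} shows how to simplify a map below a variable scale. The bulk density is computed in Section \ref{sec:bulk} and the jump density in Section \ref{sec:jumps}. Section \ref{sec:hierarchy} returns to the original problem.

\subsection*{Notations}

We write $Dy$ for the derivative of a map of bounded variation, $\nabla y$ for its absolutely continuous part, and $(y^-,y^+,\nu)$ for the traces and the normal at a jump. The mean of $y$ on $S$ is $\langle y\rangle_S$. Distances between points of the domain are taken in the maximum norm. A cube $I$ has side $\rho(I)$, concentric dilates $kI$, and $r$-neighborhood $I^r$.

A map is \emph{polyhedral} if it is affine on each cell of a finite arrangement of hyperplanes. It may be discontinuous. It is \emph{$N$-simple} if $N$ hyperplanes suffice and $|\nabla y|\le N$.

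All constants $c,C,N,\dots$ and all moduli $o(1)$ below are computable from the dimensions, the constant $C_0$ in \eqref{eq:bounds}, and the parameters fixed before them. They come from explicit estimates and from the Poincar\'e, trace, maximal and Calder\'on-Zygmund inequalities.

\section{Problem statement}\label{sec:statement}

Let $m\ge2$, $n\ge1$, $\Omega=(0,1)^m$ and $\X=[-1,1]^n$. We consider
\begin{equation}\label{eq:problem}
p^*:=\inf\Big\{\int_\Omega l(t,x(t),\nabla x(t))\,dt\;:\;x\in W^{1,1}(\Omega;\X),\ x=g\text{ on }\partial\Omega\Big\}.
\end{equation}
As in \cite{SHKK}, we write the gradient as $z/w$. We set $L(t,x,z,w)=w\,l(t,x,z/w)$, which is positively homogeneous of degree one in $(z,w)$, and
\[
\Omega_{\rm h}=\overline\Omega\times\X\times\{(z,w)\in\R^{n\times m}\times\R:\ |z|^2+w^2=1,\ w\ge0\}.
\]

\begin{assumption}\label{ass}
The map $g$ is polynomial with $g(\overline\Omega)\subset\X$. On $\Omega_{\rm h}$, the function $L$, extended by continuity to $w=0$, equals a polynomial $P$ which is strictly positive there.
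\end{assumption}

\begin{theorem}\label{thm:main}
There is an algorithm which, given $P$ and $g$ with rational coefficients satisfying Assumption \ref{ass}, and a rational $\eps>0$, returns an interval of length at most $\eps$ containing $p^*$. The densities $F$ and $K$ of Definition \ref{def:densities} can also be computed within $\eps$.
\end{theorem}

\begin{remark}
The conclusion on $p^*$ holds as well if only $P\ge0$, provided that, as in \cite{SHKK}, a bound on $\int|\nabla x|$ along some minimizing sequence is given. It suffices to add a small constant to $P$.
\end{remark}

We extend $L$ and $g$ to $t\in\R^m$ by projection onto $\overline\Omega$. One can compute $C_0\ge1$ such that, with $s=(z,w)$,
\begin{equation}\label{eq:bounds}
\begin{gathered}
|s|/C_0\le L(t,x,s)\le C_0|s|,\\
|L(t,x,s)-L(t',x',s')|\le C_0|s-s'|+C_0(|t-t'|+|x-x'|)|s|.
\end{gathered}
\end{equation}
The proofs use only these bounds and the ability to evaluate $L$. In particular, they apply when $t$ or $x$ is frozen.

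\section{Bulk and jump densities}\label{sec:densities}

For $a,b\in\X$ and a unit vector $\nu$, let $y_{a,b,\nu}(\tau)$ equal $a$ if $\tau\cdot\nu<0$ and $b$ otherwise.

\begin{definition}\label{def:densities}
The bulk density and the jump density are
\begin{align*}
F(t,x,z,w)&=\inf_{\varphi\in W_0^{1,\infty}(\Omega;\R^n)}\int_\Omega L(t,x,z+\nabla\varphi(\tau),w)\,d\tau,\\
K(t,a,b,\nu)&=\inf_{U,x}\frac{\int_U L(t,x(\tau),\nabla x(\tau),0)\,d\tau+C_0\int_{\partial U}|x-y_{a,b,\nu}|}{\Hm(U\cap\nu^\perp)}.
\end{align*}
Here $U$ is an open convex polytope meeting $\nu^\perp$, and $x:U\to\X$ is Lipschitz. We extend $K$ to be positively homogeneous in $\nu$.
\end{definition}

The function $F$ is quasiconvex in $z$ \cite{Dac}, is homogeneous in $(z,w)$, and satisfies bounds like \eqref{eq:bounds}. Replacing $t$ by $t'$ changes $F$ and $K$ by a factor at most $1+C|t-t'|$. For a fixed $w\in[0,1]$, the energy of a polyhedral map $y$ is the measure
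\[
E[y]=F(t,y,\nabla y,w)\,dt+K(t,y^-,y^+,\nu)\,d\Hm .
\]

\begin{proposition}\label{prop:realize}
Let $y:U\to\X$ be polyhedral on an open convex polytope. There are Lipschitz maps $x_k:U\to\X$ converging to $y$ in $L^1(U)$ and in $L^1(\partial U)$, with $\limsup_k\int_UL(t,x_k,\nabla x_k,w)\le E[y](U)$.
\end{proposition}

\begin{proof}
The density $K$ is bounded, and it is upper semicontinuous because a competitor can be rotated along with $\nu$. After multiplying $y$ by a factor close to one, we may therefore assume that it takes values in the interior of $\X$.

Cover almost all the area of the jump set by finitely many small disjoint copies of polytopes that are nearly optimal for $K$ at the respective points. Then cover almost all the remaining volume by small disjoint cubes. Insert the rescaled nearly optimal maps. The result is piecewise Lipschitz, is close to $y$ in $L^1$, and equals $y$ near $\partial U$. Its $L$-integral plus $C_0$ times the total variation of its jumps exceeds $E[y](U)$ by an arbitrarily small amount. Since $L$ is $C_0$-Lipschitz in $z$, a slight dilation and a mollification finish the proof.
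\end{proof}

We use the following theorem \cite{KK}.
\begin{quote}
(KK) If $G:\R^{n\times m}\to\R$ is rank-one convex and positively homogeneous of degree one, then at each matrix of rank one there is a linear function $\ell\le G$ which equals $G$ at that matrix.
\end{quote}
It applies to $F(t,x,\cdot,0)$.

We also need to freeze the state. For $x_0\in\X$ and small $\kappa$, let $T(x)=x_0+\psi(|x-x_0|)(x-x_0)$, where $\psi(r)$ is $1$ for $r\le\kappa^2$, $0$ for $r\ge\kappa$, and affine in $\log r$ in between. Then $|\nabla T-\psi I|\le1/|\log\kappa|$. By \eqref{eq:bounds} and homogeneity, as $\kappa\to0$,
\begin{equation}\label{eq:freeze}
L(t,x_0,\nabla(T\circ x),w)\le L(t,x,\nabla x,w)+o(1)(|\nabla x|+w)+C_0w\,1_{\{|x-x_0|>\kappa^2\}} .
\end{equation}

In the rest of this section $t$ is frozen and $w=0$, and both are omitted. A \emph{competitor} for $s=(a,b,\nu)$ is an $\X$-valued map which equals $y_s$ outside a compact set. Any pair $G$ of a bulk and a jump density defines a measure $G[y]$ as above. The \emph{deficit} $D_G(y)$ is the total mass of $G[y]-G[y_s]$. The cost of a straight transition is
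\[
K_1(a,b,\nu)=\int_0^1F(a+r(b-a),(b-a)\otimes\nu)\,dr .
\]

\begin{proposition}\label{prop:K}
\begin{enumerate}
\item[(a)] $D_E(y)\ge0$ for every polyhedral competitor.
\item[(b)] $K$ is sublinear in $\nu$, satisfies $K(a,b,\nu)\le K(a,x,\nu)+K(x,b,\nu)$, and $|b-a||\nu|/C_0\le K\le K_1\le C_0|b-a||\nu|$.
\item[(c)] $K\ge(1-o(1))K_1$ as $|b-a|\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) follows from Proposition \ref{prop:realize} and the definition of $K$. For the upper bounds in (b), apply (a) to a long triangular prism filled with $a$, to a thin slab filled with $x$, and to a thin slab containing a linear ramp. The lower bound follows from the divergence theorem.

For (c), take a nearly optimal pair $(U,x)$, and take $T$ centered at $a$ with $\kappa^2=|b-a|$. Let $\ell\le F(a,\cdot)$ be given by (KK) at $(b-a)\otimes\nu$. By \eqref{eq:freeze}, $(1+o(1))\int_UL\ge\int_U\ell(\nabla(T\circ x))$. By the divergence theorem, the last integral is at least
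\[
F(a,(b-a)\otimes\nu)\,\Hm(U\cap\nu^\perp)-(1+o(1))C_0\int_{\partial U}|x-y_s|.
\]
Since $K_1=(1+o(1))F(a,(b-a)\otimes\nu)$, this gives (c).
\end{proof}

\section{Simplification below a variable scale}\label{sec:simplify}

We first show that a map whose lifted gradient has nearly constant direction can be replaced by a simple one at almost no cost. For a polyhedral $y$, put
\[
Y=(y,|y|^2),\qquad J=(DY,w\,dt),\qquad \mm=|Dy|+w\,dt .
\]

\begin{proposition}\label{prop:flat}
Let $Q=(0,1)^m$ and $Q_\kappa=(\kappa,1-\kappa)^m$, and let $t$ be frozen in $L$. For small $\kappa,\eta>0$ there is $\zeta=2^{-p}$ with the following property. Let $y:Q\to\X$ be polyhedral, $w\le\zeta$ and $M=\mm(Q)$. Suppose that
\begin{equation}\label{eq:direction}
\textstyle\sum_q|J(q)|\le|J(Q)|+\zeta M,
\end{equation}
where $q$ ranges over the dyadic subcubes of side $\zeta$. Then there is $y^*:Q_\kappa\to\X$, defined by at most $1/\zeta$ hyperplanes, such that $|\nabla y^*|+|y^*-\langle y\rangle_Q|\le M/\zeta$, $\|y-y^*\|_{L^1(Q_\kappa)}\le\eta M$, and
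\begin{equation}\label{eq:flat}
E[y^*](Q')\le E[y](Q')+C\int_{\partial Q'}|y-y^*|+\eta M\qquad\text{for all cubes }Q'\subset Q_\kappa .
\end{equation}
Here $C$ does not depend on $\kappa$ or $\eta$. If $M\le\zeta$, then $y^*$ is continuous.
\end{proposition}

\begin{proof}
Choose $r$ small in terms of $\kappa$ and $\eta$, then $r_1$ small in terms of $r$, and then $\zeta$. Let $e$ be a unit vector with $J(Q)=|J(Q)|e$. By \eqref{eq:direction} and the Cauchy-Schwarz inequality, $\sum_q\big|J(q)-|J(q)|e\big|\le C\sqrt\zeta M$. Hence the mollification $Y_r$ at scale $r$ satisfies, on $Q_r$,
\[
(\nabla Y_r,w)=ve+R,\qquad0\le v\le Cr^{-m}M,\qquad\|R\|_{C^1}\le Cr^{-m-2}\sqrt\zeta M,
\]
and $\|Y-Y_r\|_{L^1}\le CrM$.

Suppose that $e$ is at distance at least $r_1$ from all vectors $(\xi\otimes\nu,0)$. Then either its last component or the second singular value of its matrix part is at least $cr_1$. Since $w$ is constant and $\nabla Y_r$ is curl free, $|\nabla v|\le C\|R\|_{C^1}/r_1$. So $Y_r$ is uniformly within $rM$ of an affine map $Y^*$.

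Otherwise $|(\nabla Y_r,w)-v(\xi\otimes\nu,0)|\le crM$ for some $\xi,\nu$. Integrate $v$ along the diagonal of $Q_r$ that joins the extreme values of $\tau\cdot\nu$. This shows that $Y_r$ is uniformly within $rM$ of a \emph{ridge} $Y^*=Y_0+\psi(\tau\cdot\nu)\xi$, where $\psi$ is nondecreasing and has at most $C(r)$ affine pieces. In this case $w\le rM$.

In both cases, let $y^*$ consist of the first $n$ components of $Y^*$.

\step{Case $M\le r^{1/10}$.} Multiply $y^*$ by $1-rM$, so that it takes values in $\X$. By the Poincar\'e inequality, and by monotonicity for a ridge, its oscillation on $Q_\kappa$ is at most $C(\kappa)M$. Let $x_0$ be one of its values. Take the map $T$ centered at $x_0$ with parameter $r^{1/100}$, so that $T\circ y^*=y^*$. The set where $|y-x_0|>r^{1/50}$ has volume $o(1)$.

Apply \eqref{eq:freeze} to the maps of Proposition \ref{prop:realize} on $Q'$. This reduces \eqref{eq:flat} to the fact that $y^*$ minimizes $\int F(x_0,\nabla\cdot,w)$, up to $o(1)M$ and a boundary penalty. For an affine map this is quasiconvexity. For a ridge it follows from (KK), the divergence theorem and $w\le rM$.

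\step{Case $r^{1/10}<M\le r^{-1/10}$.} Since $Y$ takes values on a paraboloid, $|y^*|^2-Y^*_{n+1}$ has $L^1$ norm at most $Cr^{9/10}$. If $Y^*$ is affine, this forces $|\nabla y^*|\le Cr^{9/20}$.

If $y^*=y_0+\psi\xi'$ with $\xi'\ne0$, the same expression equals $|\xi'|^2(\psi-\psi_1)(\psi-\psi_2)$ for two complex numbers $\psi_i$. Round $\psi$ to the nearer of their real parts. This changes $y^*$ by at most $Cr^{9/20}$ in $L^1$ and, by monotonicity, produces at most one planar jump.

Projecting the values onto $\X$, we obtain a constant or a planar jump within $o(1)M$ of $y$, which we take as $y^*$. Since $w\le o(1)M$, inequality \eqref{eq:flat} follows from Proposition \ref{prop:realize} and the definition of $K$.

\step{Case $M>r^{-1/10}$.} Take $y^*=0$.
\end{proof}

\begin{proposition}\label{prop:simplify}
For small $\eta>0$ there is $N$ with the following property. Let $U$ be a cube, $y:U^2\to\X$ polyhedral, $w\in[0,1]$, and $\sigma:\R^m\to(0,1]$ a $1$-Lipschitz function. Let $Q_t$ be the cube of center $t$ and side $\sigma(t)$, and let $M_t=\sigma(t)^{-m}\mm(2Q_t)$. Then there are a cube $U'$, with $U\subset U'\subset U^\eta$, and a polyhedral map $y':U'\to\X$ such that, for all $t\in U'$:
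\begin{enumerate}
\item[(i)] $E[y'](U')+C_0\int_{\partial U'}|y'-y|\le E[y](U^{2\eta})+\eta\,\mm(U^2)$;
\item[(ii)] $\int_{Q_t\cap U'}|y'-y|\le\eta\,\sigma(t)^{m+1}M_t$;
\item[(iii)] on $Q_t\cap U'$, the map $y'$ is defined by at most $N$ hyperplanes, and it satisfies $|\nabla y'|+|y'-\langle y\rangle_{Q_t}|/\sigma(t)\le NM_t$;
\item[(iv)] if $y$ is continuous and $|\nabla y|+w\le1/N$, then the jumps of $y'$, extended by $y$, have total variation at most $\eta\,\mm(U^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Choose $\kappa\ll\eta$, and apply Proposition \ref{prop:flat} with accuracy $\kappa^2$ to get $\zeta=2^{-p}\le\kappa^2$. In a randomly translated dyadic grid, take the maximal cubes $W$ with $\rho(W)\le\zeta\inf_W\sigma$, and keep those meeting $U^1$. Let $\mathcal Q_j$ be the family of their descendants of generation $jp$.

The sums $\sum_{Q\in\mathcal Q_j}|J(Q)|$ increase with $j$ and are at most $C\mm(U^2)$. Choose $j$ uniformly in $\{1,\dots,\zeta^{-2}\}$. The expected increment from $j$ to $j+1$ is at most $C\zeta^2\mm(U^2)$. So the cubes of $\mathcal Q_j$ violating \eqref{eq:direction} have expected total mass at most $C\zeta\mm(U^2)$.

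The side of the cube containing a given point takes boundedly many values as the grid is translated. Hence the boundary layers of relative width $3\kappa$ have expected total mass at most $C\kappa\mm(U^2)$. Fix a grid and an index $j$ for which both bounds hold and no face carries mass.

Let $\bar y$ be the map obtained by averaging $y$ on each cube of $\mathcal Q_{j+1}$. For $Q\in\mathcal Q_j$ we have $\|y-\bar y\|_{L^1(Q)}\le C\zeta\rho(Q)\mm(Q)$. The variation of $\bar y$ on a face is at most $C$ times that of $y$ on the two adjacent cubes.

Rescale each $Q\in\mathcal Q_j$ satisfying \eqref{eq:direction} to unit size, which replaces $w$ by $\rho(Q)w\le\zeta$, and take $y^*$ from Proposition \ref{prop:flat}. By Fubini's theorem there is $\kappa'\in(\kappa,2\kappa)$ such that, in the original scale,
\[
\int_{\partial Q_{\kappa'}}\big(|y-y^*|+|y-\bar y|\big)\le C\kappa\,\mm(Q).
\]
Set $y'=y^*$ on these cubes $Q_{\kappa'}$, and $y'=\bar y$ elsewhere.

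Outside the open cubes $Q_{\kappa'}$, the variation of $y'$ is at most $C\kappa\mm(U^2)$. Also $\|y-y'\|_{L^1(Q)}\le C\rho(Q)\mm(Q)$ for every $Q\in\mathcal Q_j$. This gives (ii), and allows us to choose $U'$ with $\int_{\partial U'}|y-y'|\le C\zeta\eta^{-1}\mm(U^2)$.

The proof of \eqref{eq:flat} applies unchanged to boxes, hence to $Q_{\kappa'}\cap U'$; one may also sum over the whole cubes $Q_{\kappa'}$ meeting $U'$, which lie in $U^{2\eta}$. Doing the latter gives (i), since freezing $t$ on $Q$ causes a relative error $O(\zeta)$. Properties (iii) and (iv) follow from the construction.
\end{proof}

We use this result with a \emph{stopping scale}. Given a family $\mathcal I$ of cubes of side at most one and a small $\sigma_0>0$, put
\begin{equation}\label{eq:sigma}
\sigma(t)=\max\Big\{\sigma_0,\ \sup_{I\in\mathcal I}\big(\rho(I)-\dist(t,I)\big)\Big\}.
\end{equation}
This function is $1$-Lipschitz, and:
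\begin{itemize}
\item[(S1)] no cube containing $t$ and of side larger than $\sigma(t)$ belongs to $\mathcal I$;
\item[(S2)] if $\sigma(t)>\sigma_0$, then $t\in3I$ for some $I\in\mathcal I$ on which $\sigma\le3\rho(I)$.
\end{itemize}
For (S2), take $I$ realizing at least half of the supremum.

Finally, tests on simple maps can be carried out by an algorithm.

\begin{proposition}\label{prop:tarski}
For computable Lipschitz densities, the infimum of the energy over $N$-simple $\X$-valued maps on a cube or a ball is computable. One may impose semialgebraic constraints, add a boundary penalty, subtract the energy of a reference state, and minimize over that state as well.
\end{proposition}

\begin{proof}
These maps form a semialgebraic family with bounded gradients and bounded jump area. Approximate the densities uniformly by semialgebraic functions, and the integrals by Riemann sums over the intersections of cells and faces with a fine grid. The error is uniformly small. Volumes and areas of polytopes are semialgebraic functions of their parameters, so quantifier elimination computes the resulting infimum.
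\end{proof}

\section{Oscillations and concentrations}\label{sec:bulk}

We begin with bounded gradients.

\begin{proposition}\label{prop:osc}
For $\eta,R,C>0$ there is $N$ with the following property. Let $f:\R^{n\times m}\to\R$ be $C$-Lipschitz, and suppose that
\begin{equation}\label{eq:bulktest}
\int_\Omega f(z+\nabla\psi)\ge f(z)-1/N
\end{equation}
for all $|z|\le N$ and all continuous $N$-simple $\psi$ vanishing on $\partial\Omega$. Then $\int_\Omega f(z+\nabla\varphi)\ge f(z)-\eta$ for all $|z|\le1$ and all $\Omega$-periodic $\varphi$ with $|\nabla\varphi|\le R$.
\end{proposition}

\begin{proof}
The hyperplanes $\tau_i\in2^{-j}\mathbb Z$ and $\tau_i-\tau_k\in2^{-j}\mathbb Z$ define nested triangulations $\mathcal T_j$. Fix $p$, and choose a residue class modulo $p$ at random. For each $j\ge0$ in this class, consider the continuous maps which are affine on $\mathcal T_{j+p}$ and vanish on the faces of $\mathcal T_j$. Let $\mathcal B$ be the sum of these spaces.

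Take a Fourier mode $e_\xi$ with $2^j\le|\xi|<2^{j+p}$. Cut it off within distance $1/|\xi|$ of the faces of $\mathcal T_j$, and interpolate on $\mathcal T_{j+p}$. The squared relative error in the $H^1$ seminorm is at most $C(2^j/|\xi|+|\xi|^24^{-j-p})$. If $|\xi|\ge2^p$, its mean over the residue class is at most $C/p$.

Replacing $\varphi$ by $2^{-p}\varphi(2^p\cdot)$, we may assume that only such nonzero frequencies occur. Parseval's identity in the translation variable gives
\[
\int_\Omega\dist^2(\varphi(\cdot+h),\mathcal B)\,dh=\sum_\xi|\hat\varphi(\xi)|^2\dist^2(e_\xi,\mathcal B).
\]
So, for some class, a translate of $\varphi$ lies within $CR/\sqrt p$ of a finite sum $\sum\psi_k\in\mathcal B$. The partial sums $Z_k=z+\nabla\psi_1+\dots+\nabla\psi_k$ form a martingale. Each step adds, on each current simplex, the gradient of a rescaled element of a finite-dimensional space depending only on $p$ and on the shape of the simplex.

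Let $f_\kappa$ be the mollification of $f$ at scale $\kappa$. For such an element $\psi$, normalized by $\langle|\nabla\psi|^2\rangle=1$, and for $|Z|\le1/\kappa$, put $H(r)=\langle f_\kappa(Z+r\nabla\psi)\rangle-f_\kappa(Z)$. We claim that $H(r)\ge-\kappa r^2$ for all $r\ge0$.

For $r\ge C/\kappa$ this follows from the Lipschitz bound. For $r_0\le r\le C/\kappa$, \eqref{eq:bulktest} gives $H(r)\ge-\kappa r^2/2$ once $N$ is large. For $r<r_0$, use $H(0)=H'(0)=0$ and $|H'''|\le C(p,\kappa)$ to get $H(r)/r^2\ge H(r_0)/r_0^2-C(p,\kappa)r_0$. Choosing $r_0$ small proves the claim.

Thus $f_\kappa(Z_k)+\kappa|Z_k|^2$ is a submartingale until $|Z_k|$ exceeds $1/\kappa$. This happens with probability at most $C\kappa^2(1+R^2)$. By the Cauchy-Schwarz inequality, stopping at that time changes the final mean of $f$ by at most $C\kappa(1+R^2)$. The total error is at most $C\kappa(1+R^2)+CR/\sqrt p$.
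\end{proof}

\begin{proposition}\label{prop:bulk}
The density $F$ is computable.
\end{proposition}

\begin{proof}
By the Lipschitz bounds, it suffices to treat a frozen rational point $(t,x)$. Enumerate the rational points $s_i$ of the unit hemisphere, together with rational upper bounds $E_i$ for the costs of piecewise affine competitors. The functions $\min\{L(s),\min_{i\le j}(E_i+C_0|s-s_i|)\}$, extended homogeneously, are equi-Lipschitz and decrease uniformly to $F$ on the hemisphere.

Let $L^{**}$ be the convex envelope of $L(\cdot,0)$. Search for a function $f$ in this sequence such that $f(\cdot,w)$ satisfies \eqref{eq:bulktest} for all $w\in[0,1]$, and $f(z,0)\le L^{**}(z)+\eps$ for all unit $z$ of rank one. The search terminates, by Proposition \ref{prop:tarski}, quasiconvexity of $F$ and (KK). We show that $f\le(1+C\eps)F$ if $N=N(\eps)$ is large.

Let $\gamma$ be the maximum of $(f+\eps|\cdot|)/F$, attained at a unit vector $s=(z,w)$. If $L(s)\le F(s)+\eps$, or if $s$ is within $\eps$ of a unit vector $(\xi\otimes\nu,0)$, then $\gamma\le1+C\eps$. We exclude the remaining case. Constants may now depend on $\eps$.

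Take a continuous polyhedral $\varphi_0$, supported in $\Omega$, with $\int_\Omega L(z+\nabla\varphi_0,w)\le F(s)+\eta$. Then $\int_\Omega(L-F)(z+\nabla\varphi_0,w)\le\eta$. Since $L(s)>F(s)+\eps$, we get $|\nabla\varphi_0|\ge2\theta$ on three quarters of $\Omega$, where $\theta=\eps/(8C_0)$ and $\eta$ is small.

Let $k_I$ be a fixed smooth probability density rescaled to the cube $I$. Call $I$ \emph{rough} if $|\int k_I\nabla\varphi_0|>\theta$, and \emph{heavy} if $\langle|\nabla\varphi_0|\rangle_I>\Lambda$. By the maximal inequality, we can fix $\Lambda$ so that heavy cubes have side at most one and their triples cover a volume at most $1/6$. After replacing $\varphi_0$ by a fine periodic array of copies of itself, rough cubes also have side at most one. Define $\sigma$ by \eqref{eq:sigma} from the rough and heavy cubes, with $\sigma_0$ so small that $\sigma>\sigma_0$ on two thirds of $\Omega$.

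Apply Proposition \ref{prop:simplify} to $y=z\tau+\varphi_0$ on a fixed large cube. By homogeneity, we may first multiply $y$ and $w$ by a small number, so that $y$ is $\X$-valued and (iv) applies, and then undo this scaling. By (S1), $M_t\le C$.

Extend the result by $y$, and mollify it at a variable scale equal to a small multiple of a smooth function comparable to $\sigma$. By (iii) and (iv), this costs at most $C\eta$. We obtain $z\tau+\varphi$, with $\varphi$ supported in a fixed cube, such that
\[
|\nabla\varphi|\le R(\eta),\qquad\int\big(F(z+\nabla\varphi,w)-F(s)\big)\le C\eta .
\]
By (ii) and (S2), $\sup_{3I\ni\tau}|\int k_I\nabla\varphi|>\theta/2$ for $\tau$ in a set of volume at least $1/2$.

Put $v=(z+\nabla\varphi,w)$ and $V=\int(|v|-1)=\int(|v|-s\cdot v)$. Write $(\nabla\varphi,0)=hs+v^\perp$ with $v^\perp\perp s$. Since $|v^\perp|^2\le2|v|(|v|-s\cdot v)$, we have $\|v^\perp\|_{L^1}\le C\sqrt V$.

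For a frequency $\nu$, let $\Pi_\nu$ be the projection onto the orthogonal complement of $\{(\xi\otimes\nu,0):\xi\in\R^n\}$. Then $\hat h\,\Pi_\nu s+\Pi_\nu\widehat{v^\perp}=0$, and $|\Pi_\nu s|\ge\eps/2$. So $\nabla\varphi$ is obtained from $v^\perp$ by a smooth Fourier multiplier of degree zero. The smooth maximal function of such an operator is of weak type $(1,1)$, by the vector-valued Calder\'on-Zygmund theorem \cite[Section 5.6]{Gra}. Hence $\theta\le C\sqrt V$, with $C$ independent of $\eta$.

On the other hand, $f+\eps|\cdot|\le\gamma F$ with equality at $s$. Therefore
\[
\int\big(f(v)-f(s)\big)+\eps V\le C\eta .
\]
By Proposition \ref{prop:osc}, the integral is at least $-\eta$ if $N$ is large. For $\eta$ small in terms of $\eps$, this is a contradiction.
\end{proof}

\section{Jumps}\label{sec:jumps}

In this section $t$ is frozen and $w=0$.

\begin{definition}
A \emph{candidate} is a pair $f$ of densities whose bulk part is $F$, and whose jump part is homogeneous in $\nu$, satisfies $f(a,b,\nu)=f(b,a,-\nu)$ and $K\le f\le K_1$, and is, for unit $\nu$, Lipschitz with constant $C$ in $(a,b)$ and with constant $C|b-a|$ in $\nu$. It \emph{passes test $N$} if the following hold up to an error $1/N$:
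\begin{itemize}
\item[(T1)] $f(a,b,\nu+\nu')\le f(a,b,\nu)+f(a,b,\nu')$ for $|\nu|,|\nu'|\le1$;
\item[(T2)] $f(a,b,\nu)\le f(a,x,\nu)+f(x,b,\nu)$ for $|\nu|=1$;
\item[(T3)] $D_f(y)\ge0$ for every $s$ and every $N$-simple competitor equal to $y_s$ outside the unit ball.
\end{itemize}
\end{definition}

\begin{proposition}[Finite test for interfaces]\label{prop:test}
For small $\eps>0$ one can compute $N$ such that every candidate passing test $N$ satisfies $f\le K+C\eps$ for unit normals, with $C$ independent of $\eps$.
\end{proposition}

\begin{proof}
\step{Step 1: a touching point.}
Let $A$ be a random affine map of $\R^n$ and $R$ a random rotation of $\R^m$. Their law has a smooth density supported within $C\eps$ of the identity, and $A((1+\eps)\X)\subset\X$. Put
\[
\bar f(x,z)=\mathbb E\,F(Ax,(\nabla A)zR^\top),\qquad\bar f(a,b,\nu)=\mathbb E\,f(Aa,Ab,R\nu).
\]
Then $|\bar f-f|\le C\eps$ for unit $z$ or $\nu$. The transformation $y\mapsto Ay(R^\top\cdot)$ maps competitors to competitors, so $\bar f$ passes test $N/2$.

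The two groups act transitively on triples with $a\ne b$ and $|\nu|=1$. A change of variables in the average therefore gives computable $C^2$ bounds for $\bar f(a,b,\nu)$ wherever $|b-a|$ is bounded below. By Proposition \ref{prop:K}(c),
\begin{equation}\label{eq:small}
\bar f(x,x',\nu)=\bar f(x,(x'-x)\otimes\nu)+o(|x'-x|).
\end{equation}

Let $\vartheta(r)=1-e^{-r}$, and define the pair $\alpha(x,z)=|z|$, $\alpha(a,b,\nu)=\vartheta(|b-a|)|\nu|$. Let $\gamma$ be the supremum of the ratio of $\bar f+\eps\alpha$ to $(F,K)$. This ratio is at most $1+C\eps$ in the bulk, and also for jumps smaller than some $\delta=\delta(\eps)\le1$, by Proposition \ref{prop:K}(c). If $\gamma$ obeys the same bound, we are done.

Otherwise $\gamma$ is attained at a state $s=(a,b,\nu)$ with $|b-a|\ge\delta$. Every competitor for $s$ then satisfies
\begin{equation}\label{eq:touch}
D_{\bar f}(y)+\eps D_\alpha(y)\le\gamma D_E(y).
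\end{equation}
We derive a contradiction. From now on, constants may depend on $\eps$. We take $\nu=e_m$, write $d=m-1$ and $\tau=(\tau',\tau_m)$, and put $y^c=y_s(\cdot-ce_m)$.

\step{Step 2: the excess of a polyhedral competitor $y$.}
Orient the jumps so that $\nu_m\ge0$. Put $\Delta=|y^--a|+|y^+-b|+|\nu-e_m|^2$ on jumps and $\Delta=1$ elsewhere. Let $\bar V$ be the projection of $\Delta|Dy|$ onto $\R^d$. Denote its total mass by $V$ and its Lebesgue density by $\omega$.

Let $q(x)=\frac12(\vartheta(|x-a|)-\vartheta(|x-b|))$. From $\vartheta(p+r)-\vartheta(p)=e^{-p}\vartheta(r)$ we get
\[
q(x')-q(x)\le\tfrac12\big(e^{-|x-a|}+e^{-|x'-b|}\big)\vartheta(|x'-x|).
\]
Hence $\alpha[y]-D_m(q\circ y)\ge c\Delta|Dy|$. Since $q(b)-q(a)=\vartheta(|b-a|)$, integration gives
\begin{equation}\label{eq:excess}
D_\alpha(y)\ge cV .
\end{equation}

Call a jump \emph{main} if $\Delta<\delta/10$. Between two main jumps on a vertical line, $y$ must return from near $b$ to near $a$. So almost every line has at most $1+C\omega$ main jumps, and its remaining variation is at most $C\omega$. In particular
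\begin{equation}\label{eq:mass}
|Dy|(S\times\R)\le C\big(|S|+\bar V(S)\big).
\end{equation}

Let $\chi$ be a smooth function equal to $0$ within $\delta/3$ of $a$ and to $1$ within $\delta/3$ of $b$. Define the height $u(\tau')=\int(\chi(y_s)-\chi(y))\,d\tau_m$. A main jump contributes only through $|\nu-e_m|$ to horizontal derivatives, so
\[
|Du|\le C\mathfrak v,\qquad\text{where }\mathfrak v=\sqrt\omega\,d\tau'+\bar V .
\]
Almost every line with $\omega\le c$ has exactly one main jump, and on such a line
\begin{equation}\label{eq:line}
|y-y^{u(\tau')}|\le C\omega(\tau').
\end{equation}

Let $B_\lambda$ be the union of the open cubes $I\subset\R^d$ with $\mathfrak v(I)>\lambda|I|$. The maximal inequality gives $\lambda|B_\lambda|\le CV+C\int_{\{\sqrt\omega>\lambda/2\}}\sqrt\omega$. Summing over dyadic $\lambda\le1$, we get
\begin{equation}\label{eq:bad}
\textstyle\sum_\lambda\lambda^2|B_\lambda|\le CV .
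\end{equation}
We measure the flatness of $y$ above a cube $I$ of side $\rho$ by
\[
\beta_y(I)=\inf_c\ \sup_{t\in\R}\ \rho^{-m}\int_{I\times(t,t+\rho)}|y-y^c| .
\]
By \eqref{eq:line}, Chebyshev's inequality and the Poincar\'e inequality for $u$, the choice $c=\langle u\rangle_I$ gives
\begin{equation}\label{eq:beta}
\beta_y(I)\le C\lambda\qquad\text{whenever }I\not\subset B_\lambda .
\end{equation}

\step{Step 3: stopping an almost optimal microstructure.}
Let $\eta\ll\theta\ll1$. Apply Proposition \ref{prop:realize} to $y_s$ on a very thin slab over $(0,1)^d$, match the top and bottom traces, and interpolate. This gives a polyhedral competitor $y_0$ with $D_E(y_0)\le\eta$, which is continuous on $(0,1)^d\times\R$ and equals $y_s$ outside a slab of thickness $\eta$ over $(0,1)^d$.

Call $I\subset\R^d$ \emph{rough} if $\beta_{y_0}(I)>\theta$, and \emph{heavy} if $|Dy_0|(I\times\R)>\Lambda|I|$. Fix $\Lambda$ so that heavy cubes have side at most one and their triples cover a measure at most $1/2$. Rough cubes have side at most one as well. All sufficiently small cubes in $(0,1)^d$ are rough, because $y_0$ is continuous there and passes from $a$ to $b$. Define $\sigma$ by \eqref{eq:sigma} from the rough and heavy cubes, with $\sigma_0$ so small that $\sigma>\sigma_0$ on $(0,1)^d$.

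Apply Proposition \ref{prop:simplify} on $(-2,2)^m$ with the scale $\sigma(\tau')$, and extend by $y_s$. Call the resulting competitor $y$. By (S1), $M_t\le C/\sigma$. Consequently:
\begin{itemize}
\item[(P1)] $D_E(y)\le C\eta$;
\item[(P2)] on each cube of side $\sigma$, rescaled to unit size, $y$ is $N_1(\eta)$-simple;
\item[(P3)] $\beta_y(I)\le2\theta$ if $I$ contains a point where $\sigma<\rho(I)$;
\item[(P4)] $c\theta^2\le V\le C$.
\end{itemize}
Indeed, (ii) gives $|\beta_y(I)-\beta_{y_0}(I)|\le C\eta$ whenever $\sigma\le3\rho(I)$ on $I$. With (S1), this proves (P3). With (S2), it shows that half of $(0,1)^d$ is covered by cubes $3I$ with $\beta_y(3I)\ge c\theta$. By \eqref{eq:beta} these lie in $B_{c'\theta}$, so \eqref{eq:bad} gives the lower bound in (P4). The upper bound follows from (P1) and coercivity.

It remains to bound $D_{\bar f}(y)$ from below. Fix a small dyadic $\lambda$, and write $B=B_\lambda$ and $r=C_1\lambda^2$, where $C_1$ is a large constant. We assume $\theta\ll r$. Below, $o(1)$ tends to zero as $\lambda\to0$ and $N\to\infty$, independently of $\theta$ and $\eta$.

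\step{Step 4: removing small variations of the traces.}
Let $\pi:\X\to\X$ be piecewise affine and $C$-Lipschitz. It collapses the maximum norm balls of radius $r$ around $a$ and $b$ to their centers, and is the identity outside the balls of radius $2r$. Near $a$, for instance, subtract from $x$ the vector $x-a$ with each coordinate clipped at $\pm(2r-|x-a|_\infty)_+$. Put $y_1=\pi\circ y$.

By (T2), \eqref{eq:small} and the $C^2$ bound,
\[
\partial_b\bar f(s)\cdot\xi\le\bar f(b,\xi\otimes e_m)+o(1)|\xi|,\qquad-\partial_a\bar f(s)\cdot\xi\le\bar f(a,\xi\otimes e_m)+o(1)|\xi| .
\]
The functions $\bar f(x,\cdot)$ are rank-one convex. By (KK) they agree with their convex envelopes on the subspace $\{\xi\otimes e_m\}$. The Hahn-Banach theorem thus gives matrices $\ell^\pm$ with
\begin{gather*}
\ell^+\!:z\le\bar f(b,z),\qquad\ell^-\!:z\le\bar f(a,z)\qquad\text{for all }z,\\
\ell^+e_m=\partial_b\bar f(s)+o(1),\qquad\ell^-e_m=-\partial_a\bar f(s)+o(1).
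\end{gather*}
Let $\Phi(x)$ be $(\ell^+)^\top(x-\pi x)$ near $b$, $(\ell^-)^\top(x-\pi x)$ near $a$, and zero elsewhere. The field $\Phi\circ y$ has compact support. So $D_{\bar f}(y)-D_{\bar f}(y_1)$ is the total mass of the measure
\[
\bar f[y]-\bar f[y_1]-\operatorname{div}(\Phi\circ y).
\]

Consider first the points where the value of $y$, or both its traces, lie in the two balls of radius $r$. There this measure is at least $-o(1)\Delta|Dy|$. In the bulk, and for jumps within one ball, this follows from the choice of $\ell^\pm$ and \eqref{eq:small}. For jumps between the balls, it follows from Taylor's formula in $(a,b)$. With $\zeta=|y^--a|+|y^+-b|\le Cr$, the error is at most $C\zeta^2+C\zeta|\nu-e_m|+o(1)\zeta\le o(1)\Delta$. If the jump has the opposite orientation, the error is $O(r)$ and $\Delta\ge\delta$.

At any other point, the density of the measure with respect to $|Dy|$ is bounded by a quantity whose sum over dyadic $\lambda$ is at most $C\Delta$:
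\begin{itemize}
\item for a main jump, it is $O(r)$, and it occurs only if $r<\Delta$;
\item for another jump, of size $j$, it is $O(\min\{r/j,1\})$, and for $r>j$ it vanishes unless $r$ is comparable to the larger distance of the traces from $\{a,b\}$;
\item in the bulk, it is $O(1)$, and it vanishes unless $r$ is comparable to $\dist(y,\{a,b\})$.
\end{itemize}
Therefore
\begin{equation}\label{eq:traces}
D_{\bar f}(y)\ge D_{\bar f}(y_1)-o(1)V-V_\lambda,\qquad V_\lambda\ge0,\quad\textstyle\sum_\lambda V_\lambda\le CV .
\end{equation}

\step{Step 5: straightening the interface.}
Put $\varrho=\min\{\sigma,\dist(\cdot,\R^d\setminus B)\}$. By (P3) and \eqref{eq:beta}, every cube $I$ centered at $\tau'$ with $\rho(I)\ge3\varrho(\tau')$ has $\beta_y(I)\le C\lambda$. Let $c_I$ be a height realizing this bound, with $c_I=\langle u\rangle_I$ if $I\not\subset B$. For two such cubes which are nested and have comparable sides, the heights differ by at most $C\lambda\rho(I)$.

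Decompose $B$ into dyadic Whitney cubes $W$, with sides a small fixed fraction of $\varrho$ up to a bounded factor, so that the sides of touching cubes differ by a factor at most two. Assign to the center of $W$ the height of the concentric cube of side $3\varrho$. Assign to each point outside $B$ the limit of the heights of cubes shrinking to it. By chaining, these data are $C_2\lambda$-Lipschitz.

Extend them by $h(\tau')=\inf_p\big(c(p)+2C_2\lambda|\tau'-p|_\infty\big)$, where $p$ ranges over the data points. Only points at most three times as far as the nearest one matter in this infimum. So $h$ is $C\lambda$-Lipschitz, has boundedly many affine pieces on each $W$, and equals $u$ almost everywhere outside $B$. Put
\[
y_2(\tau)=y_1(\tau',\tau_m+h(\tau')).
\]
By \eqref{eq:line}, $y_2=y_s$ outside $B\times\R$.

Let $\ell=\partial_\nu\bar f(s)$ and $G[y]=\bar f[y]-\ell\cdot D(\chi\circ y)$. Then $D_{\bar f}$ is the total mass of $G$, and both $G$ and $\partial_\nu G$ vanish at $s$.

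The singular part of $\bar V$ is concentrated on $B$. Above the complement of $B$, we thus have $G[y_2]=0$, while $G[y_1]$ has density $G(a,b,(-\nabla h,1))$. By (T1) and the $C^2$ bound, its integral is at least $-\eta$ for $N$ large.

Above $B$, the shear replaces $\nu$ by $\nu+\nu_m(\nabla h,0)$, and multiplies $\nabla y_1$ by a matrix $I+O(\lambda)$. On main jumps we have $|\partial_\nu G|\le C\sqrt\Delta$. Elsewhere $\Delta\ge c$ and $G$ is Lipschitz. In both cases $G$ changes by at most $C\lambda(\sqrt\Delta+\lambda)|Dy|$. By \eqref{eq:mass} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:shear}
D_{\bar f}(y_1)\ge D_{\bar f}(y_2)-C\lambda\sqrt{V(|B|+V)}-C\lambda^2(|B|+V)-\eta .
\end{equation}

\step{Step 6: cutting into simple competitors.}
Tile each column $W\times\R$ by closed dyadic cubes $Q$ of side $\rho(W)$. Call $Q$ \emph{central} if it lies within $\rho(Q)$ of the plane $\tau_m=0$.

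If $Q$ is not central, then $y_2=y_s$ on at least half of $Q$. To see this, let $I$ be the cube of side $3\varrho$ concentric with $W$. If $I\not\subset B$, use \eqref{eq:line} and Chebyshev's inequality for $\sqrt\omega$ and for $u-\langle u\rangle_I$; this fixes $C_1$. Otherwise $\varrho=\sigma$ at the center, and we use (P3) and $\theta\ll r$.

Give $Q$ the weight $|Dy_2|(Q)$, plus $\rho(Q)^d$ if it is central. By the trace and Poincar\'e inequalities, the total variation of $(y_2-y_s)1_Q$ is at most $C$ times this weight. So replacing $y_2$ by $y_s$ on any family of cubes changes the deficit by at most $C$ times their total weight. The sum of all weights is at most $C(|B|+V)$.

Fix a large integer $k$, and choose a residue class modulo $k$ at random. For each $j$ in this class, erase the cubes of side $2^{-j}$. Among the cubes with side strictly between $2^{-j-k}$ and $2^{-j}$, erase also those meeting the faces of a randomly translated grid of spacing $k2^{-j}$. Each cube is erased with probability at most $C/k$. Fix an outcome in which the erased weight is at most $C(|B|+V)/k$, and put $y_s$ on the erased cubes.

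The remaining cubes form finite, pairwise disjoint connected clusters. Each cluster has diameter at most $C(k)$ times the side of its smallest cube. The deficit is the sum of the deficits of the individual clusters, and this series converges absolutely because the weights are summable.

A cluster with no central cube has nonnegative deficit, since $y_s$ has no energy there. Any other cluster lies in a ball centered on the plane, of radius $R$ at most $C(k)$ times the side of one of its central cubes. These radii satisfy $\sum R^d\le C(k)|B|$. By (P2) and the construction of $\pi$ and $h$, the cluster becomes an $N_2(N_1,k)$-simple competitor when this ball is rescaled to the unit ball. If $N\ge2N_2$, test (T3) bounds its deficit below by $-2R^d/N$.

Since $|B|\le C/\lambda^2$, choosing $k$ and then $N$ large gives
\begin{equation}\label{eq:cut}
D_{\bar f}(y_2)\ge-C(|B|+V)/k-C(k)|B|/N\ge-\eta .
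\end{equation}

\step{Step 7: choice of the parameters.}
Among any $M$ consecutive dyadic values starting from $\lambda_0$, one satisfies $V_\lambda+\lambda^2|B_\lambda|\le CV/M$, by \eqref{eq:bad} and \eqref{eq:traces}. For this value, \eqref{eq:traces}, \eqref{eq:shear} and \eqref{eq:cut} give
\[
D_{\bar f}(y)\ge-\big(o(1)+C/\sqrt M\big)V-2\eta .
\]
Choose $\lambda_0$, $M$ and a lower bound for $N$ so that the coefficient of $V$ is at most $c\eps/2$, with $c$ as in \eqref{eq:excess}. Next choose $\theta\ll(2^{-M}\lambda_0)^2$, then $\eta\ll\theta^2$, then $k$, and finally $N$. None of these choices depends on $f$, $s$ or $y$. Now \eqref{eq:touch}, \eqref{eq:excess} and (P1) give $V\le C\eta$, which contradicts (P4).
\end{proof}

\begin{proposition}\label{prop:jump}
The density $K$ is computable.
\end{proposition}

\begin{proof}
It suffices to treat rational $t$. Enumerate the rational states $(a_i,b_i,\nu_i)$, together with rational upper bounds $E_i$ for the quotients in Definition \ref{def:densities} given by rational polytopes and piecewise affine maps. Add each reversed state along with the original one. For unit $\nu$, put
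\[
f_j=\min\Big\{K_1,\ \min_{i\le j}\big(E_i+C_0(|a-a_i|+|b-b_i|+|b-a||\nu-\nu_i|)\big)\Big\}.
\]
By Propositions \ref{prop:K} and \ref{prop:bulk}, these are computable candidates, with a common Lipschitz constant, which decrease uniformly to $K$. The density $K$ satisfies (T1)--(T3) without error. So, for any $N$, Proposition \ref{prop:tarski} eventually certifies that some $f_j$ passes test $N$. For $N=N(\eps)$, Proposition \ref{prop:test} gives $f_j-C\eps\le K\le f_j$.
\end{proof}

\section{A hierarchy without relaxation gap}\label{sec:hierarchy}

\noindent{\bf Proof of Theorem \ref{thm:main}:}
The densities are computable by Propositions \ref{prop:bulk} and \ref{prop:jump}. Take $w=1$, and let
\[
p_N=\inf\Big\{E[y](\Omega)+C_0\int_{\partial\Omega}|y-g|\;:\;y:\Omega\to\X\text{ is $N$-simple}\Big\}.
\]
This number is computable by Proposition \ref{prop:tarski}.

A Lipschitz map $x$ can be interpolated to $g$ in a thin boundary layer, at an extra cost of at most $C_0\int_{\partial\Omega}|x-g|$ in the limit. With Proposition \ref{prop:realize}, this gives $p^*\le p_N$.

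Conversely, extend an $\eta$-minimizer of \eqref{eq:problem} by $g$, and approximate it in $W^{1,1}$ by a continuous polyhedral $\X$-valued map. By coercivity, its mass is bounded by a constant computable from $C_0$ and $g$. Apply Proposition \ref{prop:simplify} with $U=\Omega$ and $\sigma=1$, and map $U'$ onto $\Omega$ by a homothety. This gives $p_N\le p^*+C\eta$ for a computable $N=N(\eta)$, with $C$ and $N$ depending also on $g$. \hfill$\Box$

\medskip
We now return to moments. The homogenized occupation measure $\mu_x$ of an admissible map $x$ is defined on $\Omega_{\rm h}$ by
\[
\int v\,d\mu_x=\int_\Omega v\Big(t,x,\frac{(\nabla x,1)}{|(\nabla x,1)|}\Big)\,|(\nabla x,1)|\,dt .
\]
The cost of $x$ is $\int P\,d\mu_x$. For every polynomial field $v(t,x)\in\R^m$, the measure satisfies the Stokes constraint
\begin{equation}\label{eq:stokes}
\int\Big(w\operatorname{div}_tv+\sum_{i,j}z_{ji}\,\partial_{x_j}v_i\Big)d\mu=\int_{\partial\Omega}v(t,g(t))\cdot\nu_\Omega,
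\end{equation}
where $\nu_\Omega$ is the outer normal. The standard relaxation of order $k$ minimizes $\mathcal L(P)$ over linear functionals $\mathcal L$ on polynomials of degree at most $2k$. These functionals satisfy \eqref{eq:stokes} and are nonnegative on the truncated quadratic module generated by $t_i(1-t_i)$, $1-x_j^2$, $w$ and $\pm(|z|^2+w^2-1)$.

\begin{remark}
The standard relaxation has a gap within our class. Let $m=n=2$, $g=0$ and $l(u)=\dist(u,\{\pm I\})+\kappa\sqrt{1+|u|^2}$. The homogenization of $dt\,\delta_0(dx)\,\frac12(\delta_I+\delta_{-I})(du)$ satisfies \eqref{eq:stokes} and costs $\sqrt3\,\kappa$. The value $p^*$ is at least the quasiconvex envelope of $\dist(\cdot,\{\pm I\})$ at zero, which is positive \cite{Zha}. So there is a gap for small $\kappa$, and it persists when $L$ is uniformly approximated on $\Omega_{\rm h}$ by a polynomial.
\end{remark}

\begin{theorem}\label{thm:sos}
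Fix $m$, $n$ and a rational polynomial $g$ with $g(\overline\Omega)\subset\X$. There is a computable sequence of inequalities $\int P_i\,d\mu\ge\gamma_i$, with rational polynomials $P_i$ and rational numbers $\gamma_i$, satisfied by all measures $\mu_x$ and having the following property. Add to the relaxation of order $k$ those among the first $k$ inequalities that have degree at most $2k$. Then, for every real polynomial $P>0$ on $\Omega_{\rm h}$, the values of the relaxations increase to $p^*$.
\end{theorem}

\begin{proof}
Positivity of a rational polynomial on $\Omega_{\rm h}$ is decidable. By Theorem \ref{thm:main}, we can therefore enumerate all pairs with $P_i>0$ and $\gamma_i<p^*(P_i)$. These inequalities are valid, so the relaxations give nondecreasing lower bounds.

Given $P$ and $\eps$, some pair satisfies $(1-\eps)P<P_i<P$ on $\Omega_{\rm h}$ and $\gamma_i\ge(1-2\eps)p^*(P)$. The quadratic module is Archimedean, so it contains $P-P_i$ by Putinar's theorem \cite{Put}. Hence $\mathcal L(P)\ge\gamma_i$ for all feasible $\mathcal L$ once $k$ is large.
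\end{proof}

An alternative to homogenization is to impose increasing bounds on the unknowns, as in \cite{FF}. For the gradient, a sufficient bound can be found in advance.

\begin{theorem}\label{thm:uniform}
Given $m$, $n$, $g$ as in Theorem \ref{thm:sos}, and rational $C_0$ and $\eps$, one can compute a finite list of admissible Lipschitz maps containing an $\eps$-minimizer of \eqref{eq:problem} for every homogeneous $L$ satisfying \eqref{eq:bounds}. In particular, one can compute $R$ such that the constraint $|\nabla x|\le R$ raises $p^*$ by at most $\eps$ for all such $L$.
\end{theorem}

\begin{proof}
These Lagrangians are equi-Lipschitz and bounded below by $1/C_0$ on $\Omega_{\rm h}$. So one can compute finitely many positive rational polynomials approximating each of them with an arbitrarily small prescribed relative error. For each polynomial, enumerate rational piecewise affine maps interpolated to $g$ in a boundary layer. Stop when the cost is close enough to the value given by Theorem \ref{thm:main}.
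\end{proof}

\section{Conclusion}

For coercive problems of linear growth on a cube, the effects of oscillations, concentrations and jumps on the optimal value can all be certified by a finite computation. The relaxation gap of the homogenized occupation measure formulation can therefore be closed by computable linear constraints.

We have given no complexity bound, and the cuts of Theorem \ref{thm:sos} are produced by enumeration. Finding small and explicit families of cuts is the natural next step towards a numerical method. Our proof also leaves open the case of Lagrangians that change sign at infinity.

\end{document}
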